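\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}

\newtheorem{rem}{Remark}
\newcommand{\Ec}{E^{\rm c}}
\newcommand{\Esc}{E^{\rm sc}}
\newcommand{\Esm}{E^{\rm sm}}
\newcommand{\ac}{\alpha_{\rm c}}
\newcommand{\asc}{\alpha_{\rm sc}}
\newcommand{\asm}{\alpha_{\rm sm}}

\title{ADMM with dynamic penalties: the ergodic convergence rates that one penalty sequence can attain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) has an $O(1/K)$ ergodic convergence rate with a constant penalty. The rate improves to $O(1/K^2)$ with an increasing penalty if one block is strongly convex, and with a decreasing penalty if one block is smooth. We determine all triples of worst-case exponents that one predetermined penalty sequence can attain on the convex, strongly convex and smooth classes. The maximal triples are $(1-|p|,1+p,1-p)$ for $|p|<1$, attained by the penalties $k^p$, and the isolated point $(0,2,2)$, attained by an oscillating sequence. Thus the two opposite accelerations can be combined with each other, but neither can be combined with a polynomial rate on convex problems. The lower bounds hold for arbitrary positive penalties and arbitrary averaging weights, and the hard convex problems are linear programs.
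\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ADMM WITH DYNAMIC PENALTIES}{SIMULTANEOUS ERGODIC CONVERGENCE RATES}

\section{Introduction}

The alternating direction method of multipliers (ADMM) \cite{GM,GlM} is a standard Lagrangian-based method for the separable problem
\begin{equation}\label{P}\tag{P}
\min\{f(x)=f_1(x_1)+f_2(x_2):~(Ax:=)A_1x_1+A_2x_2=b\},
\end{equation}
where each $f_i:\mathbb{R}^{n_i}\to\mathbb{R}\cup\{+\infty\}$ is closed, proper and convex. Let $\mathcal L_\beta(x,\lambda)=f(x)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2$. Given $(x_2^0,\lambda^0)$ and positive penalties $\beta_1,\beta_2,\dots$, the $k$-th iteration is
\begin{equation}\label{ADMM}
({\rm ADMM})~
\begin{cases}
x_1^{k}\in\arg\min_{x_1}\mathcal L_{\beta_k}(x_1,x_2^{k-1},\lambda^{k-1}),\\
x_2^{k}\in\arg\min_{x_2}\mathcal L_{\beta_k}(x_1^{k},x_2,\lambda^{k-1}),\\
\lambda^{k}=\lambda^{k-1}-\beta_k(Ax^{k}-b).
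\end{cases}
\end{equation}

For a constant penalty, He and Yuan \cite{HY} proved an $O(1/K)$ ergodic convergence rate. Chambolle and Pock \cite{CP} accelerated their primal-dual method to $O(1/K^2)$ under strong convexity by varying its step sizes. For ADMM, Xu \cite{Xu} obtained this rate with $\beta_k$ of order $k$ when one block is strongly convex. Tian and Yuan \cite{TY} obtained it with $\beta_k$ of order $1/k$ when one block has a Lipschitz continuous gradient. Zhang, Xia and Li \cite{ZXL} derived both accelerations, and several extensions, from one prediction-correction framework. Tang and Toh \cite{TT} showed that in the strongly convex case the penalty may move in both directions.

In \cite{ZXL}, the same iteration \eqref{ADMM} therefore appears with opposite penalty rules, and the user must decide beforehand which assumption holds. We ask whether this decision is necessary: \emph{which rates can one penalty sequence guarantee on the convex, the strongly convex and the smooth problems at the same time?}

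To our knowledge, this question has not been studied. The known lower bounds for first-order methods \cite{Nem,OX} and for ADMM itself \cite{CSYZZ,ZAK} treat one problem class at a time. For general convex problems, convergence with varying penalties is usually proved under summable changes \cite{HYW,LT}, which excludes both accelerations. In stochastic approximation, step sizes designed for strong convexity are known to be fragile \cite{NJLS}. Our aim is to decide whether any sequence, however irregular, avoids such a loss for ADMM.

{\bf Contributions.}
We give a complete answer in terms of exponents (Theorem \ref{main}). It consists of three parts. First, one explicit oscillating sequence attains $O(1/K^2)$ under either assumption. At the cost of a factor that grows arbitrarily slowly, it needs no problem constants. Second, we prove a sharp inequality between the error on convex problems and the errors on the two regular classes. It implies that a sequence attaining $O(1/K^2)$ on either regular class is no faster than $1/\log K$ on linear programs, and that a sequence retaining $O(1/K)$ on convex problems gives no acceleration at all. Third, if the two exponents on the regular classes sum to more than $2$, by however little, then no polynomial rate holds on linear programs. The first part follows quickly from the known analysis. The other two are the main work.

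{\bf Outline.}
Section 2 defines the worst-case errors, states the main theorem and gives the basic estimates. Section 3 constructs the optimal sequences. Section 4 proves the lower bounds on convex problems. Section 5 concludes.

{\bf Notation.}
Let $\iota_{\mathcal Y}$ be the indicator function of a closed convex set $\mathcal Y$, and let $\Pi_{\mathcal Y}$ be the projection onto it. We write $\|x\|_P^2=x^TPx$, and $\chi^*$ for the conjugate of a function $\chi$. The smallest eigenvalue is denoted by $\sigma_{\min}$. Intervals of iteration indices contain only integers. Throughout,
$$B_k=\sum_{j=1}^k\beta_j,\qquad C_k=\sum_{j=1}^k\frac1{\beta_j},\qquad B_0=C_0=0 .$$
By the Cauchy-Schwarz inequality, $B_kC_k\ge k^2$.

\section{Worst-case ergodic convergence rates of a penalty sequence}

\subsection{Three problem classes}
Fix an infinite positive sequence $\{\beta_k\}$. An \emph{instance} consists of a problem \eqref{P} of any dimension, a saddle point $(x^*,\lambda^*)$ of $\mathcal L_0$, and iterates satisfying \eqref{ADMM} with
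\begin{equation}\label{norm}
\|A_2(x_2^0-x_2^*)\|^2+\|\lambda^0-\lambda^*\|^2\le1 .
\end{equation}
We measure the error by the convex function
$$G(x)=f(x)-f(x^*)-(\lambda^*)^T(Ax-b)\ge0,$$
which is the quantity bounded in \cite{ZXL} under both assumptions. Fix $\sigma,L>0$.

\begin{framed}
\noindent{\bf[Worst-case errors.]} Let $\Ec_K$ be the supremum of
$$\inf\{G(x):~x\in{\rm conv}\{x^1,\dots,x^K\}\}$$
over all instances. Let $\Esc_K$ be the supremum over the instances in which $f_2$ is $\sigma\|A_2\|^2$-strongly convex. Let $\Esm_K$ be the supremum over the instances in which $A_2$ has full row rank and $\nabla f_2$ is Lipschitz continuous with constant $L\sigma_{\min}(A_2A_2^T)$.
\end{framed}

All three errors are nonincreasing in $K$, and $\max\{\Esc_K,\Esm_K\}\le\Ec_K$. A lower bound on them applies to every ergodic average, even if its weights are chosen in hindsight. Our main result is as follows.

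\begin{theorem}\label{main}
Let $\ac,\asc,\asm\ge0$. There is a positive sequence $\{\beta_k\}$ with
$$\Ec_K=O(K^{-\ac}),\qquad \Esc_K=O(K^{-\asc}),\qquad \Esm_K=O(K^{-\asm})$$
if and only if at least one of the following conditions holds:

{\rm(a)} $\max\{\ac,\asc\}+\max\{\ac,\asm\}\le2$;

{\rm(b)} $\ac=0$, $\asc\le2$ and $\asm\le2$.
\end{theorem}

The proof is completed at the end of Section 4.

\subsection{Upper bounds}
The estimates in this subsection are those of \cite{HY,TY,Xu,ZXL} for a unit dual step size. We derive them to make clear that the penalties need not be monotone; see also \cite{TT}. Define $U_k=\|A_2(x_2^k-x_2^*)\|^2$, $V_k=\|\lambda^k-\lambda^*\|^2$ and
$$\Delta_k=2\left[f_2(x_2^*)-f_2(x_2^k)-(\lambda^k)^TA_2(x_2^*-x_2^k)\right].$$
Since $A_2^T\lambda^k\in\partial f_2(x_2^k)$, we always have $\Delta_k\ge0$. Moreover, $\Delta_k\ge\sigma U_k$ in the strongly convex class and $\Delta_k\ge V_k/L$ in the smooth class.

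Put $r=Ax^k-b$, $d=A_2(x_2^k-x_2^{k-1})$ and $v=A_2(x_2^k-x_2^*)$. The $x_1$-subproblem gives $A_1^T(\lambda^k+\beta_kd)\in\partial f_1(x_1^k)$, and $A_1(x_1^k-x_1^*)=r-v$. Hence
\begin{equation}\label{basic}
\begin{aligned}
2G(x^k)+\Delta_k&\le2(\lambda^k-\lambda^*)^Tr+2\beta_kd^T(r-v)\\
&=\beta_k(U_{k-1}-U_k)+\frac{V_{k-1}-V_k}{\beta_k}-\beta_k\|r-d\|^2 .
\end{aligned}
\end{equation}
By \eqref{norm} and induction, $U_k$, $V_k$ and $G(x^k)$ are bounded in terms of $\beta_1,\dots,\beta_k$ only. In particular, $\Ec_K=O(1)$ for every sequence.

\begin{framed}
\noindent{\bf[Growth conditions.]} For all sufficiently large $k$,
\begin{align}
\beta_{k+1}^2&\le\beta_k^2+\sigma\beta_k,\tag{GC1}\label{GC1}\\
\beta_{k+1}^{-2}&\le\beta_k^{-2}+\beta_k^{-1}/L.\tag{GC2}\label{GC2}
\end{align}
\end{framed}

\begin{lemma}\label{upper}
Condition \eqref{GC1} implies $\Esc_K=O(1/B_K)$, and \eqref{GC2} implies $\Esm_K=O(1/C_K)$. If $\{\beta_k\}$ is nonincreasing, then $\Ec_K=O(1/B_K)$. If it is nondecreasing, then $\Ec_K=O(1/C_K)$.
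\end{lemma}
\begin{proof}
Let $\Psi_k=\beta_{k+1}^2U_k+V_k$. Multiplying \eqref{basic} by $\beta_k$ gives
\begin{equation}\label{Psi}
2\beta_kG(x^k)+\beta_k\Delta_k+\beta_k^2U_k+V_k\le\Psi_{k-1}.
\end{equation}
In the strongly convex class, \eqref{GC1} then yields $2\beta_kG(x^k)\le\Psi_{k-1}-\Psi_k$ for all large $k$. The same holds for every instance if $\{\beta_k\}$ is nonincreasing. So $\sum_k\beta_kG(x^k)$ is bounded uniformly over the class, and Jensen's inequality with the weights $\beta_k/B_K$ gives $O(1/B_K)$. For the other two statements, divide \eqref{basic} by $\beta_k$, replace $\Psi_k$ by $U_k+V_k/\beta_{k+1}^2$, and use the weights $1/(\beta_kC_K)$.
\end{proof}

\subsection{Lower bounds on the two regular classes}
In all our examples, $A_1=I$, $A_2=-I$, $b=0$ and $(x^*,\lambda^*)=(0,0)$, and $G=f$ is the objective error.

\begin{lemma}\label{travel}
Every positive sequence satisfies $\Esc_K\ge1/(4eB_K)$ and $\Esm_K\ge1/(4eC_K)$.
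\end{lemma}
\begin{proof}
In dimension one, take $f_1(x_1)=x_1^2/(2\epsilon)$, $f_2=\iota_{\{0\}}$, $x_2^0=0$ and $\lambda^0=1$. For $k\le K$,
$$x_1^k=\epsilon\lambda^k=\epsilon\prod_{j\le k}(1+\epsilon\beta_j)^{-1}\ge\epsilon e^{-\epsilon B_K}.$$
So $G\ge\frac\epsilon2e^{-2\epsilon B_K}$ on the convex hull of the iterates, and we set $\epsilon=1/(2B_K)$. For the second bound, take $f_1(x_1)=\epsilon x_1^2/2$, $f_2=0$, $x_2^0=1$ and $\lambda^0=0$. Then $x_1^k=\prod_{j\le k}(1+\epsilon/\beta_j)^{-1}\ge e^{-\epsilon C_K}$, and we set $\epsilon=1/(2C_K)$.
\end{proof}

The barrier $1/K^2$ is familiar for first-order methods \cite{OX}. We verify it for our error measure. By the interpolation formula of M.~Riesz \cite[Chapter X]{Zyg}, for each $n$ there are finitely many angles $\omega_i$ and weights $\pi_i>0$ with $\sum_i\pi_i=1$ such that $T'(0)=n\sum_i(-1)^{i-1}\pi_iT(\omega_i)$ for all real trigonometric polynomials $T$ of degree at most $n$. Consequently,
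\begin{equation}\label{riesz}
\sum_i\pi_iT(\omega_i)^2\ge T'(0)^2/n^2 .
\end{equation}

\begin{lemma}\label{two}
Every positive sequence satisfies
$$\Esc_K\ge\frac{\sigma}{8(\sigma+\beta_1)^2K^2},\qquad \Esm_K\ge\frac{L\beta_1^2}{8(L+\beta_1)^2K^2}.$$
\end{lemma}
\begin{proof}
Let $f_1$ be the indicator function of the line in $\mathbb{R}^2$ spanned by $(\cos\omega,\sin\omega)$. Then $x_1^k$ is the projection of $x_2^{k-1}+\lambda^{k-1}/\beta_k$ onto this line. Write $x_2=(y,u)$. In both examples below, the other two updates are linear and independent of $\omega$. So the $k$-th iterate is a trigonometric polynomial in $\omega$ of degree at most $2k$. For $\omega=0$ the iteration is stationary. A dot denotes the derivative at $\omega=0$.

Take $f_2=\frac\sigma2y^2+\iota_{\{0\}}(u)$, $x_2^0=0$ and $\lambda^0=(0,1)$. The first component of $\lambda^k$ is $-\sigma y^k$, and differentiating \eqref{ADMM} gives $(\sigma+\beta_k)\dot y^k=\beta_k\dot y^{k-1}+1$. Thus $\dot y^k\ge1/(\sigma+\beta_1)$ for $k\ge1$. Let $n=2K$, and form the direct sum of the problems with angles $\omega_i$, multiplying their initial points by $\sqrt{\pi_i}$. At the convex combination with weights $r_k$ we have $G=\frac\sigma2\sum_i\pi_iT(\omega_i)^2$, where $T=\sum_kr_ky^k$. Now \eqref{riesz} gives the first bound.

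For the second, take $f_2=\frac L2u^2$, $x_2^0=(1,0)$ and $\lambda^0=0$. Then $(L+\beta_k)\dot u^k=L\dot u^{k-1}+\beta_k$, so $\dot u^k\ge\beta_1/(L+\beta_1)$ for $k\ge1$. The same argument applies.
\end{proof}

\section{Penalty sequences attaining the rates}

\subsection{Monotone sequences}
Let $\beta_k=k^p$ with $0\le p<1$. This sequence is nondecreasing. It also satisfies \eqref{GC1}, because $\beta_{k+1}^2-\beta_k^2=o(\beta_k)$. Likewise, for $-1<p\le0$ it is nonincreasing and satisfies \eqref{GC2}. Since $B_K$ and $C_K$ have orders $K^{1+p}$ and $K^{1-p}$, Lemmas \ref{upper} and \ref{travel} give the following rates.

\begin{theorem}\label{power}
For $\beta_k=k^p$ with $|p|<1$,
$$\Ec_K=\Theta(K^{-(1-|p|)}),\qquad\Esc_K=\Theta(K^{-(1+p)}),\qquad\Esm_K=\Theta(K^{-(1-p)}).$$
\end{theorem}

\begin{rem}\label{endpoint}
The same lemmas cover the usual accelerated rules. The choice $\beta_k=\sigma k/3$ gives $\Esc_K=\Theta(1/K^2)$, and $\beta_k=3L/k$ gives $\Esm_K=\Theta(1/K^2)$. In both cases $\Ec_K=\Theta(1/\log K)$.
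\end{rem}

\subsection{One sequence for both accelerations}
Condition \eqref{GC1} restricts only the increases of the penalty, and \eqref{GC2} restricts only the decreases. We can therefore alternate between very large and very small penalties. Let $1\ge\delta_0\ge\delta_1\ge\cdots>0$ satisfy $2^j\delta_j\to\infty$, and put $\delta_\infty=\lim_j\delta_j$.

\begin{framed}
\noindent{\bf[Oscillating sequence.]} In round $j=0,1,\dots$, an integer $n$ moves by unit steps from $0$ to $2^j$, then to $-2^j$, and then back to $0$. After each move, perform one iteration with the penalty
$$1+\delta_jn~~{\rm if}~n\ge0,\qquad(1+\delta_j|n|)^{-1}~~{\rm if}~n<0 .$$
In addition, for each integer $i$ with $2^{|i|}\le1+2^j\delta_j$, select one move of the round whose penalty is within a factor $2$ of $2^i$, and keep that penalty for $\lfloor2^j/(1+i^2)\rfloor$ further iterations.
\end{framed}

Such a move exists because consecutive penalties differ by a factor of at most $2$. The repetitions are needed only for the last statement below.

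\begin{theorem}\label{osc}
Let $\sigma>3\delta_\infty$ and $1/L>3\delta_\infty$. The oscillating sequence satisfies
$$\max\{\Esc_K,\Esm_K\}=O\left(\frac1{\delta_{\lfloor\log_2K\rfloor}K^2}\right).$$
If $\sigma\le L$, then on the instances belonging to both regular classes,
$$\min_{k\le K}G(x^k)=O\left(\exp\left(-\frac{cK\sqrt{\sigma/L}}{1+\log^2(\sigma L)}\right)\right),$$
where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Consider an increasing move in round $j$. If $\beta_k\ge1$, then $\beta_{k+1}^2-\beta_k^2=\delta_j(2\beta_k+\delta_j)\le3\delta_j\beta_k$. Otherwise $\beta_{k+1}\le1$ and $\beta_{k+1}-\beta_k=\delta_j\beta_k\beta_{k+1}$, so $\beta_{k+1}^2-\beta_k^2\le2\delta_j\beta_k$. This proves \eqref{GC1}. The same computation for the reciprocals proves \eqref{GC2}.

Since $\sum_{i\in\mathbb Z}(1+i^2)^{-1}<4$, round $j$ has between $4\cdot2^j$ and $8\cdot2^j$ iterations. Let $j$ be the last round completed by iteration $K$. Then $K/32<2^j\le K$. This round contributes at least $\delta_j4^j$ to each of $B_K$ and $C_K$. Lemma \ref{upper} gives the first statement.

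For the second, let $i$ be an integer nearest to $\log_2\sqrt{\sigma L}$. For large $K$, round $j$ repeats a penalty $\beta$ within a factor $3$ of $\sqrt{\sigma L}$ for $\lfloor2^j/(1+i^2)\rfloor$ iterations. Whenever $\beta_k=\beta_{k+1}=\beta$, the two lower bounds on $\Delta_k$ give
$$\Psi_k\le(\beta^2/\sigma+L)\Delta_k\le4\sqrt{L/\sigma}\,\beta\Delta_k .$$
Hence $(1+\frac14\sqrt{\sigma/L})\Psi_k\le\Psi_{k-1}$ by \eqref{Psi}. By the proof of Lemma \ref{upper}, $\{\Psi_k\}$ is uniformly bounded. The claim follows from $2\beta G(x^{k+1})\le\Psi_k$ at the last repetition.
\end{proof}

\begin{rem}
A constant $\delta_j<\min\{1,\sigma/3,1/(3L)\}$ gives $O(1/K^2)$ on both classes. If $\delta_j\to0$, the same sequence works for all $\sigma$ and $L$, and the extra factor can grow as slowly as desired. The hidden constants depend on $\sigma$, $L$ and $\{\delta_j\}$. Up to the logarithm, the exponent of the linear rate has the order known for the tuned constant penalty $\sqrt{\sigma L}$ \cite{GB}. The two sublinear rates are attained by two different averages of one run, with weights proportional to $\beta_k$ and to $1/\beta_k$.
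\end{rem}

\section{Lower bounds on convex problems}
In this section $\{\beta_k\}$ is an arbitrary positive sequence.

\subsection{Reduction to quadratic games}
A \emph{game} consists of closed convex sets $\mathcal Y$ and $\mathcal W$ containing the origin, matrices $P,S\succeq0$ and $M$, and an initial point $(y^0,w^0)$. Its iterates are the proximal point iterates for the saddle function $\frac12\|y\|_P^2+w^TMy-\frac12\|w\|_S^2$ on $\mathcal Y\times\mathcal W$.

\begin{framed}
\noindent{\bf[Game iteration.]} The pair $(y^k,w^k)$ is the unique solution of
\begin{equation}\label{game}
\begin{aligned}
y^k&=\Pi_{\mathcal Y}\left[y^{k-1}-\beta_k^{-1}(Py^k+M^Tw^k)\right],\\
w^k&=\Pi_{\mathcal W}\left[w^{k-1}-\beta_k(Sw^k-My^k)\right].
\end{aligned}
\end{equation}
Put $g_k=\frac12\|y^k\|_P^2+\frac12\|w^k\|_S^2$. The \emph{cost} $\kappa(I)$ of a finite index set $I$ is the infimum of $\|y^0\|^2+\|w^0\|^2$ over all games with $g_k\ge1$ for every $k\in I$.
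\end{framed}

Existence and uniqueness hold because \eqref{game} is a strongly monotone variational inequality. We use three elementary properties. Scaling the sets and the initial point by $c>0$ multiplies $g_k$ by $c^2$. Taking direct sums of games gives
\begin{equation}\label{subadd}
\kappa(I\cup I')\le\kappa(I)+\kappa(I').
\end{equation}
Finally, exchanging the players and replacing $M$ by $-M^T$ shows that $\{\beta_k\}$ and $\{1/\beta_k\}$ have the same costs.

Our basic example is the \emph{scalar game} with $\mathcal Y=\mathcal W=\mathbb{R}$, $P=0$, $S=\epsilon\ge0$, $M=t$ and $(y^0,w^0)=(1,0)$. Its iterates are the rational functions
\begin{equation}\label{scalar}
w^k(t)=\frac{w^{k-1}+\beta_kty^{k-1}}{1+\epsilon\beta_k+t^2},\qquad
y^k(t)=\frac{(1+\epsilon\beta_k)y^{k-1}-tw^{k-1}/\beta_k}{1+\epsilon\beta_k+t^2}.
\end{equation}
For real $t$ they oscillate, but for imaginary $t$ there is no cancellation. Let $0<\psi<1$, $Y_k=y^k({\rm i}\psi)$ and $W_k=w^k({\rm i}\psi)/{\rm i}$. Induction in \eqref{scalar} gives $Y_k\ge1$ and $W_k\ge0$, and
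\begin{equation}\label{imag}
Y_k=Y_{k-1}+\psi W_k/\beta_k,\qquad(1+\epsilon\beta_k)W_k=W_{k-1}+\psi\beta_kY_k .
\end{equation}

The next lemma turns a game into a linear program on which averaging does not help. Its first step is the classical relation between ADMM and the method of partial inverses \cite{EB,Sp}. Its second step is a convex interpolation argument, in the spirit of \cite{THG}.

\begin{lemma}\label{reduce}
We have $\Ec_K\ge1/\kappa([1,K])$. This remains true if the instances are restricted to linear programs.
\end{lemma}
\begin{proof}
Given a game, let $\varphi=\frac12\|\cdot\|_P^2+\iota_{\mathcal Y}$ and $\chi=\frac12\|\cdot\|_S^2+\iota_{\mathcal W}$. Consider \eqref{P} with the constraint $x_1=x_2$ and
$$f_1(y,u)=\varphi(y)+\chi^*(My-u),\qquad f_2(y,u)=\iota_{\{0\}}(u).$$
Both functions are nonnegative and vanish at the origin, so $(0,0)$ is a saddle point. Put $u^k=(w^k-w^{k-1})/\beta_k$. Then \eqref{game} says that
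$$0\in\partial\varphi(y^k)+M^Tw^k+\beta_k(y^k-y^{k-1}),\qquad My^k-u^k\in\partial\chi(w^k).$$
It follows that the points
$$x_1^k=(y^k,u^k),\qquad x_2^k=(y^k,0),\qquad\lambda^k=(0,-w^k)$$
satisfy the optimality conditions in \eqref{ADMM}. The subproblems are strongly convex, so these are the ADMM iterates. Write $My^k-u^k=Sw^k+q$, with $q$ normal to $\mathcal W$ at $w^k$. Since $0\in\mathcal W$, we have $q^Tw^k\ge0$. Fenchel's equality gives
$$f_1(x_1^k)=g_k+q^Tw^k\ge g_k .$$

Next we make the iterates linearly independent. In the scalar game with $\epsilon=0$, the function $y^k$ has a pole of order at most $k$ at $t={\rm i}$. The order is exactly $k$, since \eqref{scalar} and \eqref{imag} give $W_k\ge\beta_1\psi(1-\psi^2)^{-k}$ and $Y_k\ge\psi W_k/\beta_k$. So $y^1,\dots,y^K$ are linearly independent functions, and there are real $t_1,\dots,t_K$ for which the matrix $(y^k(t_i))$ is nonsingular.

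Let $\kappa'>\kappa([1,K])$, and choose a game with $g_1,\dots,g_K\ge1$ and $\|y^0\|^2+\|w^0\|^2<\kappa'$. Take its direct sum with these $K$ scalar games, started from sufficiently small multiples of $(1,0)$, and rescale. We obtain an instance satisfying \eqref{norm} in which $x_1^1,\dots,x_1^K$ are linearly independent and $f_1(x_1^k)\ge1/\kappa'$ for $k\le K$.

Now replace $f_1$ by the function
$$\widehat f_1\Big(\sum_{k=1}^Kr_kx_1^k\Big)=\sum_{k=1}^Kr_kf_1(x_1^k)\qquad\Big(r_k\ge0,~\sum_{k=1}^Kr_k\le1\Big),$$
with $\widehat f_1=+\infty$ outside this simplex. It is well defined by linear independence. By convexity $\widehat f_1\ge f_1$, with equality at $0,x_1^1,\dots,x_1^K$. Hence the first $K$ iterates are unchanged, and $(0,0)$ is still a saddle point. The new problem is a linear program, and $G\ge1/\kappa'$ on ${\rm conv}\{x^1,\dots,x^K\}$.
\end{proof}

\subsection{The price of one acceleration}
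We first transfer the growth in \eqref{imag} to real values of $t$. Bounding a matrix product from below through a complex value of its parameter is an idea known from Herman's subharmonicity method \cite{Her}.

\begin{lemma}\label{poisson}
Let $n\ge1$, $\epsilon\ge0$ and $\psi=1/(2n+1)$. There are finitely many real numbers $t_i$ and weights $\pi_i>0$ with $\sum_i\pi_i=1$ such that
$$\sum_i\pi_iy^k(t_i)^2\ge\frac{Y_k^2}8,\qquad\sum_i\pi_iw^k(t_i)^2\ge\frac{W_k^2}8\qquad(1\le k\le n).$$
\end{lemma}
\begin{proof}
Let $F$ be $y^k$ or $w^k$. By \eqref{scalar}, $F(t)=Q(t)/\prod_{j\le k}(t^2+\rho_j^2)$, where $\deg Q\le k$ and $\rho_j=\sqrt{1+\epsilon\beta_j}\ge1$. The function $\widetilde F(t)=Q(t)/\prod_{j\le k}(t+{\rm i}\rho_j)^2$ is bounded and analytic in the closed upper half-plane, and $|\widetilde F|=|F|$ on $\mathbb{R}$. Poisson's formula and the Cauchy-Schwarz inequality give
$$\int_{\mathbb{R}}F(t)^2\frac{\psi\,dt}{\pi(t^2+\psi^2)}\ge|\widetilde F({\rm i}\psi)|^2=|F({\rm i}\psi)|^2\prod_{j\le k}\Big(\frac{\rho_j-\psi}{\rho_j+\psi}\Big)^2 .$$
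The last product is at least $(n/(n+1))^{2n}>e^{-2}>1/8$. The $2n$ functions $F^2$ are bounded and continuous. It remains to approximate the probability measure in the integral by a finitely supported one.
\end{proof}

\begin{lemma}\label{window}
For $1\le k\le n$, we have $\kappa([k,n])\le64(2n+1)^2/\max\{B_k,C_k\}$.
\end{lemma}
\begin{proof}
By the symmetry between the players, it suffices to treat $B_k$. Let $\epsilon=1/B_k$ and $\psi=1/(2n+1)$. From \eqref{imag} and $Y_j\ge1$, we get for $j\ge k$
$$W_j\ge\frac\psi\epsilon\Big(1-\prod_{i\le j}(1+\epsilon\beta_i)^{-1}\Big)\ge\frac{\psi B_j}{1+\epsilon B_j}\ge\frac{\psi B_k}2 .$$
Take the direct sum of the scalar games of Lemma \ref{poisson}, started from $(\sqrt{\pi_i},0)$. Its initial point has norm one, and $g_j\ge\epsilon W_j^2/16\ge\psi^2B_k/64$ for $k\le j\le n$.
\end{proof}

Thus a large value of $B_k$ or $C_k$, which acceleration requires by Lemma \ref{travel}, forces a large error on some convex problem.

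\begin{theorem}\label{price}
Let $m_k=\min\{\Esc_k,\Esm_k\}$. For every positive sequence and every $K\ge1$,
\begin{equation}\label{tradeoff}
\Ec_K\sum_{k=1}^Kk\,m_k\ge c_0:=\frac1{30000}.
\end{equation}
In particular, the following statements hold.

{\rm(i)} If $m_K=O(K^{-\alpha})$ with $\alpha<2$, then $\Ec_K=\Omega(K^{-(2-\alpha)})$.

{\rm(ii)} If $m_K=O(1/K^2)$, then $\Ec_K=\Omega(1/\log K)$.

{\rm(iii)} If $\Ec_K=O(1/K)$, then $m_K\ge c/K$ for some $c>0$ and all $K$.
\end{theorem}
\begin{proof}
The sequence $D_k=\max\{B_k,C_k\}$ is increasing, and $1/D_k\le4em_k$ by Lemma \ref{travel}. If $k$ is a power of two, then $\sum_{k/2<j\le k}j\ge3k^2/8$. So Lemma \ref{window} gives
$$\kappa([k,2k-1])\le\frac{1024k^2}{D_k}\le\frac{8192}3\sum_{k/2<j\le k}\frac j{D_j}\le30000\sum_{k/2<j\le k}j\,m_j .$$
Summing over the powers of two $k\le K$ and using \eqref{subadd} and Lemma \ref{reduce}, we obtain \eqref{tradeoff}. Statements (i) and (ii) follow at once.

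For (iii), suppose $\Ec_k\le c_1/k$ for all $k$. Then $km_k\le c_1$. Since $\{m_k\}$ is nonincreasing, \eqref{tradeoff} at any $n\ge K$ yields $c_0n/c_1\le c_1K+n^2m_K$. With $n=\lceil2c_1^2/c_0\rceil K$, this gives $m_K\ge c_1K/n^2$.
\end{proof}

\begin{rem}
The left side of \eqref{tradeoff} is bounded for all the sequences in Theorem \ref{power} and Remark \ref{endpoint}. So \eqref{tradeoff} is sharp up to a constant factor, including the logarithm in {\rm(ii)}.
\end{rem}

\subsection{The price of two accelerations}
Theorem \ref{price} does not exclude exponents such as $(0.9,1.1,1.1)$. To rule them out, we count how often both $B_k$ and $C_k$ double. Let $\tau_1=1$ and
$$\tau_{i+1}=\sup\{n\ge\tau_i:~B_n\le2B_{\tau_i}~{\rm or}~C_n\le2C_{\tau_i}\},$$
where the recursion stops if $\tau_{i+1}=\infty$. The product of $\beta_{k+1}/B_k$ and $\beta_{k+1}^{-1}/C_k$ is at most one, so $\tau_{i+1}>\tau_i$. Consequently, if $\tau_{i+2}<\infty$, then
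\begin{equation}\label{double}
B_{\tau_{i+2}}>2B_{\tau_i},\qquad C_{\tau_{i+2}}>2C_{\tau_i}.
\end{equation}

We use one construction when there are few indices $\tau_i$ and another when there are many. The first passes the error along a chain of variables, which belong alternately to the two players.

\begin{lemma}\label{relay}
Let $N$ be the number of indices $i$ with $\tau_i<K$. Then
$$\kappa([1,K])\le32\max\{\beta_1,1/\beta_1\}\,48^{N}.$$
\end{lemma}
\begin{proof}
The $N$ intervals $(\tau_i,\min\{\tau_{i+1},K\}]$ partition $(1,K]$. Call them pieces. A piece has type $B$ if $B$ more than doubles between its endpoints, and type $C$ if $C$ does. By the definition of $\tau_{i+1}$, no piece has both types. Some pieces may have neither.

Cut $(0,K]$ immediately before each typed piece whose type differs from that of the preceding typed piece. This gives $0=T_0<T_1<\dots<T_r=K$ with $r-1\le N$. Let $N_n$ be the number of pieces in $(T_{n-1},T_n]$, and let $X^n\in\{B,C\}$ be the common type of the typed pieces there. If there is no typed piece at all, then $r=1$ and we set $X^1=B$. Let $X^0$ be the type opposite to $X^1$. Then $X^0,X^1,\dots,X^r$ alternate. Define
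$$\nu_n=X^n_{T_{n+1}}\quad(0\le n<r),\qquad\mu_n=X^n_{T_n}-X^n_{T_{n-1}}\quad(1\le n<r).$$
For $1\le n<r$, the interval $(T_{n-1},T_n]$ contains a piece of type $X^n$, so $\mu_n\ge X^n_{T_n}/2$. For $0\le n<r$, the interval $(T_n,T_{n+1}]$ contains no such piece. Therefore
\begin{equation}\label{masses}
\nu_0\le2^{N_1}\max\{\beta_1,1/\beta_1\},\qquad\mu_n\le\nu_n\le2^{N_{n+1}+1}\mu_n\quad(1\le n<r).
\end{equation}
Set $\ell_0=1/\nu_0$, $h_0=1$ and, for $1\le n<r$,
$$\ell_n=\frac{\mu_n}{12\nu_n}\ell_{n-1},\qquad h_n=\sqrt{\ell_n\nu_n},\qquad t_n=\frac{h_{n-1}}{4\nu_{n-1}h_n}.$$

The game has scalar variables $\xi_n\in[0,h_n]$ for $0\le n<r$. The variable $\xi_n$ is a coordinate of $w$ if $X^n=B$, and of $y$ if $X^n=C$. The matrices $P$ and $S$ are diagonal, with the entry $1/(4\nu_n)$ for $\xi_n$. The bilinear term is $\sum_{n=1}^{r-1}\pm t_n\xi_{n-1}\xi_n$, with the plus sign exactly when $X^n=B$. With $t_0=t_r=0$, iteration \eqref{game} becomes
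$$\xi_n^k=\Pi_{[0,h_n]}\left[\xi_n^{k-1}+(X^n_k-X^n_{k-1})F_n^k\right],\qquad
F_n^k=t_n\xi_{n-1}^k-t_{n+1}\xi_{n+1}^k-\frac{\xi_n^k}{4\nu_n}.$$
The box constraints imply
\begin{equation}\label{force}
F_n^k\ge t_n\xi_{n-1}^k-\frac{h_n}{2\nu_n}\ge-\frac{h_n}{2\nu_n}.
\end{equation}

Start from $\xi_0=1$, with all other variables zero. We show by induction that $\xi_n^{T_n}=h_n$. This is true for $n=0$. If it is true for $n$, then \eqref{force} and the definition of $\nu_n$ give
\begin{equation}\label{hold}
\xi_n^k\ge h_n/2\qquad(T_n<k\le T_{n+1}).
\end{equation}
If $n+1<r$, then for the same indices $k$,
$$F_{n+1}^k\ge\frac1{h_{n+1}}\Big(\frac{\ell_n}8-\frac{\ell_{n+1}}2\Big)
=\frac{\ell_{n+1}}{h_{n+1}}\Big(\frac{3\nu_{n+1}}{2\mu_{n+1}}-\frac12\Big)\ge\frac{h_{n+1}}{\mu_{n+1}} .$$
The step sizes of $\xi_{n+1}$ over $(T_n,T_{n+1}]$ sum to $\mu_{n+1}$. Hence $\xi_{n+1}^{T_{n+1}}=h_{n+1}$, which completes the induction.

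By \eqref{hold}, $g_k\ge\ell_n/32\ge\ell_{r-1}/32$ for $T_n<k\le T_{n+1}$. By \eqref{masses}, $1/\ell_{r-1}\le\max\{\beta_1,1/\beta_1\}2^N24^{r-1}$. The initial point has norm one, so the lemma follows.
\end{proof}

The second construction stores a large excursion of the scalar game in an additional variable that decays slowly.

\begin{lemma}\label{store}
Suppose that the scalar game with $\epsilon=0$ satisfies $|y^n(t)|\ge H>1$ for some real $t$. Then, for every $K\ge n$,
$$\kappa([n,K])\le\frac{134\,n^2C_K}{(H-1)^2}.$$
\end{lemma}
\begin{proof}
Let $d=(H-1)/n$. Since $y^0=1$, there is $j\in[1,n]$ with $|y^j|\ge h+d$, where $h=\max_{0\le i<j}|y^i|$. Give the first player a second variable $z$, started at $0$. Use the set $\mathcal Y=\{(y,z):|y|\le h+z\}$ and the saddle function $z^2/(2C_K)+twy$. The iterates $(\widehat y^k,z^k,\widehat w^k)$ of this game satisfy
$$\beta_k(\widehat y^k-\widehat y^{k-1})+t\widehat w^k+q_k'=0,\qquad\widehat w^k=\widehat w^{k-1}+\beta_kt\widehat y^k,$$
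$$(\beta_k+1/C_K)z^k=\beta_kz^{k-1}+q_k,$$
where $(q_k',-q_k)$ is normal to $\mathcal Y$, so that $|q_k'|\le q_k$. For $k<j$, the iterates are $(y^k,0,w^k)$ by uniqueness. At iteration $j$, since $\beta_jC_K\ge1$,
$$|\widehat y^j-y^j|=\frac{|q_j'|}{\beta_j(1+t^2)}\le\frac{q_j}{\beta_j}\le2z^j .$$
Thus $h+z^j\ge|\widehat y^j|\ge h+d-2z^j$, that is, $z^j\ge d/3$. Since $q_k\ge0$, we have for $j\le k\le K$
$$z^k\ge z^j\prod_{j<i\le k}\Big(1+\frac1{\beta_iC_K}\Big)^{-1}\ge\frac d{3e}.$$
Hence $g_k\ge d^2/(18e^2C_K)$ on $[n,K]$, and $18e^2<134$.
\end{proof}

We now combine the two constructions.

\begin{theorem}\label{collapse}
Suppose that $\Esc_K\Esm_K=O(K^{-\alpha})$ for some $\alpha>2$. Then, for every $\varepsilon>0$, there is $c>0$ such that $\Ec_K\ge cK^{-\varepsilon}$ for all $K$.
\end{theorem}
\begin{proof}
Let $\eta=(\alpha-2)/2$ and $\theta=(2+\eta/2)/(2+\eta)<1$. By Lemma \ref{travel}, $B_kC_k\ge k^{2+\eta}$ for all large $k$. Choose an integer $n_0\ge2$ so large that this inequality holds for all $k>n_0^\theta$, and that
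\begin{equation}\label{n0}
n_0^{\eta/4}\ge9,\qquad\frac{(4+48/\eta)\log48}{(1-\theta)\log n_0}\le\varepsilon .
\end{equation}
For $n\ge n_0$, let $J(n)$ be the number of indices $i$ with $n^\theta<\tau_i\le n$.

Consider \eqref{imag} with $\epsilon=0$ and $\psi=1/(2n+1)$. Both $Y_k$ and $W_k$ are nondecreasing. So for $k<k'<k''$,
$$Y_{k''}\ge\psi(C_{k''}-C_{k'})W_{k'}\ge\psi^2(C_{k''}-C_{k'})(B_{k'}-B_k)Y_k .$$
Take $(k,k',k'')=(\tau_i,\tau_{i+2},\tau_{i+4})$ inside $(n^\theta,n]$. By \eqref{double} and \eqref{n0},
$$\frac{Y_{\tau_{i+4}}}{Y_{\tau_i}}\ge\psi^2B_{\tau_i}C_{\tau_i}\ge\frac{n^{2+\eta/2}}{9n^2}\ge n^{\eta/4}.$$
This estimate can be applied at least $(J(n)-4)/4$ times in succession. Lemma \ref{poisson} then provides a real $t$ with
\begin{equation}\label{amplify}
|y^n(t)|\ge\frac{Y_n}3\ge\frac13n^{\eta(J(n)-4)/16}.
\end{equation}

Let $K$ be large. Let $n_*$ be the smallest $n\in[n_0,K]$ with
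$$J(n)\ge4+\frac{48\log K}{\eta\log n},$$
and put $n_*=K+1$ if there is none. We bound the costs of $[n_*,K]$ and $[1,n_*-1]$ separately.

If $n_*\le K$, then \eqref{amplify} gives $|y^{n_*}(t)|\ge K^3/3$. The indices $k\in[n_*,K]$ with $C_k\le K^2$ form an initial segment. By Lemma \ref{store}, its cost is at most $134K^4/(K^3/3-1)^2\le1$. By Lemma \ref{window}, the remaining segment costs at most $64(2K+1)^2/K^2\le576$. So $\kappa([n_*,K])\le577$.

For $n_0\le n<n_*$, we have $J(n)\le(4+48/\eta)\log K/\log n$. Apply this to $n=n_*-1$, then to $\lfloor n^\theta\rfloor$, and so on, as long as $n\ge n_0$. Each replacement multiplies $\log n$ by at most $\theta$. So the values of $1/\log n$ that occur sum to at most $1/((1-\theta)\log n_0)$. Therefore the number of indices $i$ with $\tau_i<n_*$ is at most
$$n_0+\frac{(4+48/\eta)\log K}{(1-\theta)\log n_0}\le n_0+\frac{\varepsilon\log K}{\log48}.$$
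Lemma \ref{relay} gives $\kappa([1,n_*-1])\le c_1K^\varepsilon$, with $c_1$ independent of $K$.

By \eqref{subadd} and Lemma \ref{reduce}, $\Ec_K\ge1/(c_1K^\varepsilon+577)$ for all large $K$. Monotonicity of $\Ec_K$ covers the remaining values.
\end{proof}

{\em Proof of Theorem \ref{main}.}
Put $s=\max\{\ac,\asc\}$ and $s'=\max\{\ac,\asm\}$.

Suppose first that $\ac=0$. Then (a) implies (b). Condition (b) is necessary by Lemma \ref{two}. It is sufficient by Theorem \ref{osc} with a small constant $\delta_j$, since $\Ec_K=O(1)$ always holds.

Now let $\ac>0$, so that (b) fails. If (a) holds, then $0<s<2$. Theorem \ref{power} with $p=s-1$ gives the exponents $(\min\{s,2-s\},s,2-s)$, which are componentwise at least $(\ac,\asc,\asm)$. Conversely, suppose that a sequence attains the three rates. Since $\Esc_K$ and $\Esm_K$ are at most $\Ec_K$, we have $\Esc_K\Esm_K=O(K^{-s-s'})$. If $s+s'>2$, then Theorem \ref{collapse} with $\varepsilon=\ac/2$ contradicts $\Ec_K=O(K^{-\ac})$. Hence (a) holds.
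\endproof

\begin{rem}
Theorem \ref{main} concerns one uninterrupted run whose penalties depend neither on the iterates nor on the final iteration count. Running three copies of ADMM side by side avoids the trade-off. So does knowing $K$ in advance: use $\beta_k=1$ for the first half of the iterations and the oscillating sequence afterwards. As usual for worst-case bounds, the hard instance and its dimension depend on $K$, and only the initial distance \eqref{norm} is normalized.
\end{rem}

\section{Conclusions}
We have determined which ergodic convergence exponents one predetermined penalty sequence can give ADMM on convex, strongly convex and smooth problems. As long as some polynomial rate is required on convex problems, no sequence improves on the exponents of the powers $k^p$. Once that requirement is dropped, one oscillating sequence attains the optimal $O(1/K^2)$ rate under either regularity assumption. Our proofs use exact subproblems and a unit dual step size. We leave open the corresponding classification for the larger dual step sizes and the indefinite linearizations in \cite{ZXL}, and for penalties chosen adaptively from the iterates.

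\begin{thebibliography}{99}

\bibitem{CP} A.~Chambolle and T.~Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011), pp.~120--145.

\bibitem{CSYZZ} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang, and X.~Zhao, \emph{ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound}, arXiv:2608.16610, 2026.

\bibitem{EB} J.~Eckstein and D.~P. Bertsekas, \emph{On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators}, Math. Program., 55 (1992), pp.~293--318.

\bibitem{GM} D.~Gabay and B.~Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976), pp.~17--40.

\bibitem{GB} P.~Giselsson and S.~Boyd, \emph{Linear convergence and metric selection for Douglas-Rachford splitting and ADMM}, IEEE Trans. Automat. Control, 62 (2017), pp.~532--544.

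\bibitem{GlM} R.~Glowinski and A.~Marrocco, \emph{Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires}, RAIRO Anal. Num\'er., 9 (1975), pp.~41--76.

\bibitem{HYW} B.~He, H.~Yang, and S.~Wang, \emph{Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities}, J. Optim. Theory Appl., 106 (2000), pp.~337--356.

\bibitem{HY} B.~He and X.~Yuan, \emph{On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method}, SIAM J. Numer. Anal., 50 (2012), pp.~700--709.

\bibitem{Her} M.~R. Herman, \emph{Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2}, Comment. Math. Helv., 58 (1983), pp.~453--502.

\bibitem{LT} D.~A. Lorenz and Q.~Tran-Dinh, \emph{Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence}, Comput. Optim. Appl., 74 (2019), pp.~67--92.

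\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, \emph{Robust stochastic approximation approach to stochastic programming}, SIAM J. Optim., 19 (2009), pp.~1574--1609.

\bibitem{Nem} A.~S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992), pp.~153--175.

\bibitem{OX} Y.~Ouyang and Y.~Xu, \emph{Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Math. Program., 185 (2021), pp.~1--35.

\bibitem{Sp} J.~E. Spingarn, \emph{Partial inverse of a monotone operator}, Appl. Math. Optim., 10 (1983), pp.~247--265.

\bibitem{TT} T.~Tang and K.-C. Toh, \emph{Self-adaptive ADMM for semi-strongly convex problems}, arXiv:2310.00376, 2023.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017), pp.~307--345.

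\bibitem{TY} W.~Tian and X.~Yuan, \emph{An alternating direction method of multipliers with a worst-case $O(1/n^2)$ convergence rate}, Math. Comp., 88 (2019), pp.~1685--1713.

\bibitem{Xu} Y.~Xu, \emph{Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming}, SIAM J. Optim., 27 (2017), pp.~1459--1484.

\bibitem{ZAK} M.~Zamani, H.~Abbaszadehpeivasti, and E.~de~Klerk, \emph{The exact worst-case convergence rate of the alternating direction method of multipliers}, arXiv:2206.09865, 2022.

\bibitem{ZXL} T.~Zhang, Y.~Xia, and S.~Li, \emph{Lagrangian-based methods in convex optimization: prediction-correction frameworks with ergodic convergence rates}, arXiv:2206.05088, 2022.

\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric Series}, Vol.~II, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
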